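\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\gt}{\boldsymbol{\theta}^*}
\newcommand{\mle}{\hat{\boldsymbol{\theta}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\roam}{\texttt{ROAM}}

\title{Recycling History, Revisited:\\ An Elementary Proof of the Regret Bound for \roam}
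\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the history-constrained dueling bandit problem, a recommender offers one item per round and learns by asking the user to compare it with an item consumed earlier. Sankagiri, Etesami, Fatemi and Grossglauser gave an $\tilde O(\sqrt T)$ regret bound for their algorithm \roam{} in this model. Their analysis combines a theory of rich histories with a matrix concentration theorem and two lemmas imported from generalized linear bandits. We give a short proof of the same theorem, with the same order of exploration time and the same dependence on every parameter, which invokes none of these results. We track the smallest eigenvalue of the design matrix. Counting terms in the exponential series shows that it is large after exploration, and a determinant bound shows that it keeps growing. The only tail inequality needed is Markov's. The proof also bounds the regret of each individual round, and covers rounds in which the maximum likelihood estimate does not exist.
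\end{abstract}

\section{Introduction}\label{sec:intro}

A user who has just consumed an item can be asked how it compares with an older one. Such a question costs no further regret, so a recommender may choose it solely for the information it brings. Sankagiri et al.~\cite{sankagiri} formalized this as the \emph{history-constrained} contextual dueling bandit model. Their algorithm, \roam{} (Regret Once, Ask Many), explores briefly, then recommends greedily and asks the most uncertain question that the history permits. Their main theorem bounds its regret by $\tilde O(\sqrt T)$ with high probability.

The proof in \cite{sankagiri} charges the regret of each round to the uncertainty of that round's question. This requires a bound on a \emph{critical ratio} between two norms, which is obtained from a \emph{rich history} property that quantifies over all pairs of items and all positive definite matrices. Eight auxiliary lemmas derive this property, and an initial eigenvalue bound, from a two-sided covariance estimation theorem \cite{vershynin}. A confidence ellipsoid for the estimator and a bound on the sum of the uncertainties are then imported from \cite{li,saha}.

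\paragraph{Proof Contribution.}
We show directly that the estimate converges in Euclidean norm, which controls the regret of any greedy recommendation. Three observations keep the argument short.
\begin{enumerate}
\item Exploration has only one job: to make the design matrix large. This follows by expanding a matrix exponential into words and replacing each letter that occurs once by its mean. No matrix concentration theorem, trace inequality or whitening is needed.
\item While the design matrix has a small eigenvalue, every round multiplies its determinant by a definite factor. The determinant is at most polynomial in $t$, so the smallest eigenvalue must grow almost linearly. This one step takes the place of the critical ratio, the rich history property and the sum of uncertainties.
\item A round never costs more than the bound that an estimation error of one would give. It is therefore enough to minimize the loss over the unit ball around the true parameter, where its curvature is known. One first-order condition then handles every round after exploration.
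\end{enumerate}
All steps are proved below, including a standard estimate for the noise. Citations serve only to give credit.

\paragraph{Related Work.}
The model, the algorithm and the cumulative regret bound are due to \cite{sankagiri}, building on \cite{saha,bengs}. We know of no other proof of that bound; our comparisons refer to the arXiv version of \cite{sankagiri}. We retain two of its devices: pairing the exploration rounds to get independence, and using the triangle inequality to compare an old question with the current one.

Lemma~\ref{lem:explore} is a case of the matrix Chernoff bound, with weaker constants. That bound is usually proved with the Golden--Thompson inequality \cite{aw} or Lieb's concavity theorem \cite{tropp}. We keep the trace exponential of those proofs, but estimate it by a word count in the spirit of the moment method. Lemma~\ref{lem:noise} is the method of mixtures \cite{pena,abbasi}, and we claim no novelty for it.

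Deducing consistency from eigenvalue growth is classical in adaptive regression \cite{laiwei,chen}. The comparison rule of \roam{} resembles Wynn's algorithm for D-optimal design \cite{wynn}, and the determinant identity we use underlies both that algorithm and the elliptical potential lemma \cite{abbasi}. Closest to Lemma~\ref{lem:growth} are Freise, Gaffke and Schwabe \cite{freise}, who prove asymptotic eigenvalue growth for the adaptive Wynn algorithm and use an analogue of \eqref{eq:probe}, and Liu et al.~\cite{liu}, who use decreasing uncertainty to bound simple regret in logistic bandits. In both of these works, queries come from a fixed set.

\section{Model and Algorithm}\label{sec:model}

\paragraph{Basic Setup.}
We use the model of \cite{sankagiri}. The user has an unknown vector $\gt\in\R^d$ with $\norm{\gt}=1$. Round $t$ brings a fresh finite set $\X_t$ of items, drawn i.i.d.\ from a distribution $\mathcal P$ supported in the ball of radius $r$. For independent $\x,\y\sim\mathcal P$, put
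\[
\Sigma=\E[(\x-\y)(\x-\y)^\top],\qquad \lambda=\lmin(\Sigma),
\]
and assume $\lambda>0$. Here $\norm{\cdot}$ denotes the Euclidean or operator norm, and $\norm{\z}_A^2=\z^\top A\z$.

The algorithm recommends $\x_t\in\X_t$ and selects $\y_t$ from the history $\Hist_t=\{\x_1,\dots,\x_{t-1}\}$. We call $\z_t=\x_t-\y_t$ the \emph{probe}. The first round has nothing to compare with, so we set $\z_1=0$. Given everything that precedes it, the user's answer $o_t\in\{0,1\}$ has mean $F(\ip{\z_t}{\gt})$. The link $F:\R\to(0,1)$ is known, smooth and strictly increasing, with $F(u)+F(-u)=1$. If $\x_t^*$ maximizes $\ip{\x}{\gt}$ over $\X_t$, the instantaneous and cumulative regrets are
\[
r_t=\ip{\x_t^*-\x_t}{\gt},\qquad R_T=\sum_{t\le T}r_t .
\]

\paragraph{Algorithm.}
The design matrix is $V_t=\sum_{i<t}\z_i\z_i^\top$. As in \cite{sankagiri}, the maximum likelihood estimate $\mle_t$ means the solution of
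\begin{equation}\label{eq:mle}
\sum_{i<t}\bigl(F(\ip{\z_i}{\bt})-o_i\bigr)\z_i=0 .
\end{equation}
Algorithm~\ref{alg:roam} restates \roam. If \eqref{eq:mle} does not have a unique solution, any item of $\X_t$ may be recommended. If $V_t$ is singular, any item of $\Hist_t$ may be used for the comparison.

\begin{algorithm}[ht]
\caption{\roam{} \cite{sankagiri}, with exploration length $\tau$}\label{alg:roam}
\begin{algorithmic}[1]
\For{$t=1,\dots,\tau$}
\State Recommend a uniformly random $\x_t\in\X_t$; if $t\ge2$, compare it with $\y_t=\x_{t-1}$
\EndFor
\For{$t=\tau+1,\tau+2,\dots$}
\State Recommend $\x_t\in\argmax_{\x\in\X_t}\ip{\x}{\mle_t}$
\State Compare it with $\y_t\in\argmax_{\y\in\Hist_t}\norm{\x_t-\y}_{V_t^{-1}}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Result}\label{sec:main}

The link enters the bound through the same local slope as in \cite{sankagiri},
\[
\kappa=\inf\bigl\{F'(\ip{\z}{\bt}) : \norm{\z}\le 2r,\ \norm{\bt-\gt}\le1\bigr\}.
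\]
We assume $\kappa>0$, since the bound is otherwise vacuous.

\begin{theorem}[Regret Bound for \roam]\label{thm:main}
Fix $\delta\in(0,1)$, a horizon $T$ and a constant $C\ge100$. Run \roam{} with $\tau=\lceil C(r^2/\lambda)\log(d/\delta)\rceil$, and let $L=\max\{1,\log(T/(d\delta))\}$. With probability at least $1-3\delta$,
\[
r_t\le 5\sqrt C\,\frac{r\,dL}{\kappa\sqrt{\lambda t}}\quad\text{for all }t\le T,
\qquad\text{and hence}\qquad
R_T\le 10\sqrt C\,\frac{r}{\kappa\sqrt{\lambda}}\,d\sqrt T\,L .
\]
\end{theorem}

The second inequality is Theorem~1 of \cite{sankagiri}, with explicit constants. The maximum in $L$ only fixes the meaning of that statement for very small $T$, where its logarithm can be negative.

We first normalize. Divide all features by $2r$ and replace $F(u)$ by $F(2ru)$. The algorithm makes the same choices, and $r_t/r$, $r^2/\lambda$ and $\kappa\sqrt\lambda$ are unchanged. So we may take $r=1/2$. Then $\norm{\z_t}$, $r_t$ and $\lambda$ are at most one, and so is $\kappa\le F(1)-F(0)$. The theorem is now trivial if $T<d$ or $\delta\ge1/3$. \emph{In all lemmas and proofs we therefore assume $r=1/2$, $T\ge d$ and $\delta<1/3$.} It follows that
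\begin{equation}\label{eq:params}
1\le\log(d/\delta)\le\log(T/\delta)=L+\log d\le dL,
\qquad
25\log(d/\delta)\le\lambda\tau\le CdL .
\end{equation}
For $t\le T$ we have $\tr V_t\le T$, so the AM--GM inequality gives
\begin{equation}\label{eq:det}
\det V_t\le\det(I+V_t)\le(1+T/d)^d\le e^{dL}.
\end{equation}

Randomness enters through two lemmas, one for the explored items and one for the user's answers. Their short proofs are in the appendix. Write $\eta_i=o_i-F(\ip{\z_i}{\gt})$ and $S_t=\sum_{i<t}\eta_i\z_i$.

\begin{lemma}[Exploration]\label{lem:explore}
With probability at least $1-\delta$, $V_{\tau+1}\succeq(\lambda\tau/16)I$.
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
With probability at least $1-\delta$, $\norm{S_t}^2_{(I+V_t)^{-1}}\le3dL$ for all $t\le T$.
\end{lemma}

\subsection{Growth of the Smallest Eigenvalue}

The next lemma is deterministic, and it is the only place where the comparison rule of the main phase is used. An eigenvalue that is small now was small in every earlier round. In each of those rounds the history offered an informative probe, and \eqref{eq:det} limits how often this can happen.

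\begin{lemma}[Growth]\label{lem:growth}
If $V_{\tau+1}\succeq(\lambda\tau/16)I$, then $\lmin(V_t)\ge\lambda t/(96dL)$ for all $\tau<t\le T$.
\end{lemma}

\begin{proof}
Let $m=\lmin(V_t)$ and $\tau<s<t$. For $2\le i\le\tau$ we have $\z_i=(\x_s-\x_{i-1})-(\x_s-\x_i)$, and both $\x_{i-1}$ and $\x_i$ are candidates for $\y_s$. Hence $\norm{\z_i}_{V_s^{-1}}\le2\norm{\z_s}_{V_s^{-1}}$. Square, average over $i\le\tau$, and use $V_s\preceq V_t$ to get
\begin{equation}\label{eq:probe}
\norm{\z_s}_{V_s^{-1}}^2\ \ge\ \frac{\tr(V_s^{-1}V_{\tau+1})}{4\tau}\ \ge\ \frac{\lambda}{64}\tr(V_s^{-1})\ \ge\ \frac{\lambda}{64m}.
\end{equation}
Put $a=\lambda/(96m)$. Since $m\ge\lambda\tau/16$, we have $a\le1/(6\tau)$, and so
\[
\frac{\det V_{s+1}}{\det V_s}=1+\norm{\z_s}^2_{V_s^{-1}}\ge1+\tfrac32a\ge e^{a}.
\]
By \eqref{eq:params}, the starting value is $\det V_{\tau+1}\ge25/16\ge e^{1/3}\ge e^{(\tau+1)a}$. Therefore $\det V_t\ge e^{ta}$, and \eqref{eq:det} gives $ta\le dL$, which is the claim.
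\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemmas~\ref{lem:explore} and~\ref{lem:noise}, which hold together with probability at least $1-2\delta$. For $t\le\tau$, \eqref{eq:params} gives $r_t\le1\le\sqrt{CdL/(\lambda t)}$, which is within the claimed bound.

Now let $\tau<t\le T$. Choose $G$ with $G'=F$ and define
\[
\ell(\bt)=\sum_{i<t}\bigl(G(\ip{\z_i}{\bt})-o_i\ip{\z_i}{\bt}\bigr).
\]
This function is strictly convex, because $G$ is and $V_t\succeq I$. Equation \eqref{eq:mle} says $\nabla\ell(\bt)=0$. Let $\gt+\Delta$ minimize $\ell$ over the closed unit ball centered at $\gt$. We claim that
\begin{equation}\label{eq:greedy}
r_t\le\norm{\Delta}.
\end{equation}
If $\norm{\Delta}=1$, this holds whatever is recommended. Otherwise the minimizer is interior, so it is the unique solution $\mle_t$ of \eqref{eq:mle}. The greedy choice of $\x_t$ then gives $r_t\le\ip{\x_t^*-\x_t}{\gt-\mle_t}\le\norm{\Delta}$.

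To bound $\Delta$, observe that
\[
\kappa\norm{\Delta}_{V_t}^2
\stackrel{(i)}{\le}\ip{\nabla\ell(\gt+\Delta)-\nabla\ell(\gt)}{\Delta}
\stackrel{(ii)}{\le}\ip{S_t}{\Delta}
\stackrel{(iii)}{\le}\sqrt{3dL}\,\norm{\Delta}_{I+V_t}
\stackrel{(iv)}{\le}\sqrt{6dL}\,\norm{\Delta}_{V_t}.
\]
Step $(i)$ uses $\nabla^2\ell\succeq\kappa V_t$ on the ball. Step $(ii)$ uses $\nabla\ell(\gt)=-S_t$ and the first-order condition $\ip{\nabla\ell(\gt+\Delta)}{\Delta}\le0$. Step $(iii)$ is Cauchy--Schwarz with Lemma~\ref{lem:noise}, and $(iv)$ uses $V_t\succeq I$. Combining this with \eqref{eq:greedy} and Lemma~\ref{lem:growth},
\begin{equation}\label{eq:rate}
r_t\le\norm{\Delta}\le\frac{\sqrt{6dL}}{\kappa\sqrt{\lmin(V_t)}}\le\frac{24\,dL}{\kappa\sqrt{\lambda t}} .
\end{equation}
Since $5\sqrt C\,r\ge25$, the bound on $r_t$ follows. The bound on $R_T$ follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

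\section{Discussion}\label{sec:discussion}

\paragraph{Summary.}
The two decisions of \roam{} can be analyzed separately. The comparisons force the design matrix to grow in every direction, no matter which items are recommended after exploration. The greedy recommendations then turn the accuracy of the estimate into small regret, round by round.

\paragraph{Existence of the Estimate.}
The slope $\kappa$ describes the link only for parameters within distance one of $\gt$. The confidence lemma imported in \cite{sankagiri} assumes just $\lmin(V_{\tau+1})\ge1$, and this condition alone does not place $\mle_t$ in that ball. For example, with $d=1$ and a single probe equal to $1$, equation \eqref{eq:mle} has no solution. Inequality \eqref{eq:greedy} removes the issue without lengthening the exploration. The proof also shows that, on the same event, $\mle_t$ exists in every round $\tau<t\le T$ for which the right side of \eqref{eq:rate} is below one, and lies within that distance of $\gt$.

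\paragraph{Sharpness.}
We have not improved the order of the cumulative bound. In particular, our argument does not decide whether the factor $r/\sqrt\lambda$ is necessary for \roam.

\begin{thebibliography}{99}

\bibitem{sankagiri}
S.~Sankagiri, J.~Etesami, P.~Fatemi and M.~Grossglauser.
Recycling history: Efficient recommendations from contextual dueling bandits.
arXiv:2508.18841, 2025. Conference version in \emph{Algorithmic Learning Theory}, PMLR 313, 2026.

\bibitem{vershynin}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{li}
L.~Li, Y.~Lu and D.~Zhou.
Provably optimal algorithms for generalized linear contextual bandits.
In \emph{International Conference on Machine Learning}, PMLR 70, 2017.

\bibitem{saha}
A.~Saha.
Optimal algorithms for stochastic contextual preference bandits.
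In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{bengs}
V.~Bengs, A.~Saha and E.~H\"ullermeier.
Stochastic contextual dueling bandits under linear stochastic transitivity models.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem{aw}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3), 2002.

\bibitem{tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem{pena}
V.~H. de~la Pe\~na, M.~J. Klass and T.~L. Lai.
Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32(3), 2004.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

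\bibitem{laiwei}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10(1), 1982.

\bibitem{chen}
K.~Chen, I.~Hu and Z.~Ying.
Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs.
\emph{Annals of Statistics}, 27(4), 1999.

\bibitem{wynn}
H.~P. Wynn.
The sequential generation of D-optimum experimental designs.
\emph{Annals of Mathematical Statistics}, 41(5), 1970.

\bibitem{freise}
F.~Freise, N.~Gaffke and R.~Schwabe.
The adaptive Wynn-algorithm in generalized linear models with univariate response.
arXiv:1907.02708, 2019.

\bibitem{liu}
S.~Liu, A.~Bakhtiari, A.~Ayoub, B.~Hao and C.~Szepesv\'ari.
Learning what to recommend: Minimax optimal simple regret in logistic bandits.
arXiv:2601.21167, 2026.

\end{thebibliography}

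\appendix
\section{Remaining Proofs}

\subsection{Proof of the Exploration Bound}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Let $n=\lfloor\tau/2\rfloor\ge\tau/3$ and $W=\sum_{i\le n}\z_{2i}\z_{2i}^\top\preceq V_{\tau+1}$. The probes $\z_{2i}=\x_{2i}-\x_{2i-1}$ use disjoint pairs of i.i.d.\ items. So the matrices $A_i=I-\z_{2i}\z_{2i}^\top$ are independent, with $\norm{A_i}\le1$ and $\norm{\E A_i}=\norm{I-\Sigma}=1-\lambda$. Expand
\[
e^{nI-W}=e^{A_1+\dots+A_n}=\sum_{p\ge0}\frac1{p!}\sum_{w\in\{1,\dots,n\}^p}A_{w_1}\cdots A_{w_p}.
\]
The norms of the terms sum to at most $e^n$, so we may take expectations term by term.

Consider a word $w$ in which each letter $i$ occurs $k_i$ times. The product is linear in each $A_i$ with $k_i=1$, so by independence we may replace these factors by their means without changing its expectation. That expectation thus has norm at most $(1-\lambda)^{\#\{i:\,k_i=1\}}$. There are $p!/(k_1!\cdots k_n!)$ words with the given counts, whence
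\[
\norm{\E e^{nI-W}}\le\sum_{k_1,\dots,k_n\ge0}\frac{(1-\lambda)^{\#\{i:\,k_i=1\}}}{k_1!\cdots k_n!}
=\Bigl(1+(1-\lambda)+\frac1{2!}+\frac1{3!}+\cdots\Bigr)^{n}=(e-\lambda)^n .
\]
It follows that $\E e^{-\lmin(W)}\le\tr\E e^{-W}\le d(1-\lambda/e)^n\le de^{-\lambda\tau/9}$. By Markov's inequality and \eqref{eq:params},
\[
\Prob\bigl(\lmin(W)<\lambda\tau/16\bigr)\le de^{\lambda\tau/16-\lambda\tau/9}\le de^{-\lambda\tau/25}\le\delta. \qedhere
\]
\end{proof}

\subsection{Proof of the Noise Bound}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Given everything that precedes the answer $o_i$, the probe $\z_i$ is fixed and $\eta_i\in[-1,1]$ has mean zero. By convexity $e^{b\eta_i}\le\cosh b+\eta_i\sinh b$ for real $b$, so the conditional mean of $e^{b\eta_i-b^2/2}$ is at most one. Applying this successively with $b=\ip{\g}{\z_i}$ gives, for each fixed $\g\in\R^d$,
\[
\E\exp\bigl(\ip{\g}{S_t}-\tfrac12\g^\top V_t\g\bigr)\le1 .
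\]
Average over $\g\sim N(0,I)$, exchange the two integrals, and complete the square:
\[
\E\Bigl[\det(I+V_t)^{-1/2}\exp\bigl(\tfrac12\norm{S_t}^2_{(I+V_t)^{-1}}\bigr)\Bigr]\le1 .
\]
By \eqref{eq:det}, Markov's inequality and \eqref{eq:params},
\[
\Prob\bigl(\norm{S_t}^2_{(I+V_t)^{-1}}>3dL\bigr)\le e^{dL/2-3dL/2}=e^{-dL}\le\delta/T .
\]
A union bound over $t\le T$ completes the proof.
\end{proof}

\end{document}
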